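\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{Nearly Optimal Number of Data Passes for High-Accuracy\\ Non-Smooth Convex Learning (With Top-$k$ Losses)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning tasks minimize the average, the maximum, or the average of the $k$ largest of $n$ convex losses in $\R^d$. When the losses are non-smooth black boxes and high accuracy is required, the known methods need at least about $d$ passes over the data, while the known lower bound is about $d^{1/3}$. In this paper, we show that the answer for large datasets is $\sqrt d$, up to logarithmic factors. For every $k$, we give a polynomial-time randomized algorithm that reaches accuracy $\varepsilon$ with $O(n\sqrt d\log^2\frac{nd}{\varepsilon})+\poly(d,\log\frac n\varepsilon)$ first-order queries to individual losses. Moreover, we prove that every randomized algorithm needs $\Omega(n\sqrt{d/\log(nd)})$ queries at inverse-polynomial accuracy. For the maximum loss, these bounds and the known dimension-free algorithm determine the number of passes at every accuracy: it is $\widetilde\Theta(\min\{\varepsilon^{-2/3},\sqrt d\})$.
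\end{abstract}

\section{Introduction}

Training sets are often much larger than the number of model parameters, so the cost of learning is largely decided by how many times we go through the data. Visiting even one example can be expensive. In structured prediction~\cite{TJHA05}, for instance, one loss value and one subgradient require solving an inference problem. The losses are usually averaged, but robust learning also uses their maximum~\cite{SW16} or the \textbf{average top-$k$ loss}~\cite{FLYH17}, also known as the conditional value at risk~\cite{RU00}. The last objective contains the other two. We study the case where the $n$ losses are convex and Lipschitz in $\R^d$ and are available through a first-order oracle. We count $n$ queries as one \textbf{pass}.

When the target error $\varepsilon$ is moderate, dimension-free methods work well. Stochastic gradient descent minimizes the average with $O(\varepsilon^{-2})$ queries, and Levy {\em et al.}~\cite{LCDS20} obtained $\widetilde O(n/(k\varepsilon^2))$ for bounded top-$k$ losses. Ball acceleration gives $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ queries for the maximum and for other robust objectives~\cite{CJJS21,ACJ21,CH22}. Matching lower bounds for the average and the maximum are known when the dimension is large enough in terms of $1/\varepsilon$~\cite{WS16,CJJS21}.

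However, the high-accuracy regime is much less understood. Cutting plane methods~\cite{NY83,LSW15} use $O(d\log\frac1\varepsilon)$ subgradients of the objective, and each costs a pass. For the maximum, Clarkson's algorithm~\cite{Cla95} uses $O(d)$ passes plus some small subproblems. Dong {\em et al.}~\cite{DJL22} save queries when each loss depends on few coordinates, but for dense losses they also use about $d$ passes. Interior point methods take only $\widetilde O(\sqrt d)$ iterations on linear programs~\cite{LS14}, but they need the constraints explicitly. In the other direction, the $\Omega(n\varepsilon^{-2/3})$ bound of Carmon {\em et al.}~\cite{CJJS21} uses dimension about $\varepsilon^{-2}$, so it yields about $d^{1/3}$ passes. To our knowledge, the gap between $d^{1/3}$ and $d$ has remained open, even when $n$ is a large polynomial in $d$.

The obstacle is easy to describe. At high accuracy, a handful of losses can decide the solution, and a random sample misses them. They may also look exactly like the other losses until we are close to the solution. A pass at one point may thus expose a single important loss, after which the candidate solution moves and another pass is needed.

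\subsection{Our Contributions}

We close this gap for $n\ge\poly(d,\log\frac1\varepsilon)$. Our first contribution is an \textbf{algorithm with $\widetilde O(\sqrt d)$ passes} for every top-$k$ objective (Theorem~\ref{thm:upper}). From a small sample we build a convex region, at each point of which only a few losses are far from their linearizations. We then follow an interior point path whose barrier depends only on this region. A few passes at random points of the region expose \emph{every} loss that is far from its linearization \emph{anywhere} in the next trust region. We keep these losses and subsample the others. The exposed losses never enter the barrier, so discovering them does not change the path.

The other contribution is a \textbf{nearly matching lower bound} for all randomized algorithms and every $k$ (Theorem~\ref{thm:lower}). In particular, the $\Omega(n\varepsilon^{-2/3})$ bound for the maximum already holds in dimension $\widetilde O(\varepsilon^{-4/3})$. Our algorithm shows that this exponent cannot be lowered.

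Several ingredients come from earlier work. The sampled region adapts Clarkson's sampling idea~\cite{Cla95}, and subtracting linearizations is the usual device of variance reduction~\cite{JZ13}. Our coreset uses the hybrid design of Wang, Guo and Ding~\cite{WGD21}, who treat suspected outliers separately and summarize the remaining data on a bounded parameter region. The barrier is that of Bubeck and Eldan~\cite{BE15}; its relation to sampling algorithms was developed in~\cite{KV06,AH16,BdK22}. Path-following with a non-smooth objective appears in~\cite{TKC14}. The lower bound combines the hidden chain of~\cite{CJJS21} with a version of the ``wall'' that Bubeck {\em et al.}~\cite{BJL19} introduced for parallel optimization.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for a closed ball, and $\|v\|_M=\sqrt{v^\top Mv}$. The input consists of convex $1$-Lipschitz functions $f_1,\dots,f_n:\R^d\to\R$. A \emph{query} $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$.

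\begin{definition}[top-$k$ learning]\label{def:problem}
Let $1\le k\le n$ and $\varepsilon\in(0,1]$. Denote by $F_k(x)$ the average of the $k$ largest values among $f_1(x),\dots,f_n(x)$. An \emph{$\varepsilon$-solution} is a point $x\in\B(0,1)$ with $F_k(x)\le\min_{\B(0,1)}F_k+\varepsilon$.
\end{definition}

Other radii and Lipschitz constants are handled by rescaling. We set $\Lambda=\ln(8nd/\varepsilon)$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$.

For the upper bound it suffices to treat averages. Let $\eta_0$ be the $k$-th largest value of $f_i(0)$, and define
\[
h_i(x,s)=\frac1{2n}\Big(\eta_0+s+\frac nk\max\{f_i(x)-\eta_0-s,\,0\}\Big).
\]
Each $h_i$ is convex and $1$-Lipschitz, and one query to $f_i$ answers a query to $h_i$. Their average is at least $F_k(x)/(2n)$, with equality when $\eta_0+s$ is the $k$-th largest value of $f_i(x)$~\cite{RU00}. For $\|x\|\le1$, this happens at some $s\in[-1,1]$. So it is enough to minimize their average over $\B(0,1)\times[-1,1]$ to accuracy $\varepsilon/(2n)$. This changes $d$ and $\Lambda$ only by constant factors.

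After renaming, the task until the end of Section~\ref{sec:alg} is to minimize $F=\frac1n\sum_if_i$ to accuracy $\varepsilon$ over an explicit convex body $\X$ with $\B(0,1)\subseteq\X\subseteq\B(0,2)$. We fix a minimizer $x^*$ and write $F^*=F(x^*)$.

\begin{definition}[anchor]
Suppose all the losses are queried at $y\in\X$, returning subgradients $g_i$ with average $g$. The \emph{residuals} are $r_i(x)=f_i(x)-f_i(y)-\ip{g_i}{x-y}$. We call $y$ a \emph{$\Delta$-anchor} if $\ip{g}{y-x^*}\le\Delta$.
\end{definition}

The residuals are non-negative, convex and $2$-Lipschitz. The origin is a $2$-anchor. By convexity and $F(y)\ge F^*$, every $\Delta$-anchor satisfies
\begin{equation}\label{eq:anchor}
F(y)-F^*\le\Delta\qquad\text{and}\qquad\frac1n\sum_ir_i(x^*)\le\Delta .
\end{equation}

\textbf{The entropic barrier.} Let $P\subseteq\B(0,2)$ be a convex body. For $\theta\in\R^d$, let $\mu_\theta$ be the distribution on $P$ with density proportional to $e^{\ip{\theta}{x}}$. Its mean $m(\theta)$ and covariance $\Sigma(\theta)$ are the gradient and Hessian of $A(\theta)=\ln\int_Pe^{\ip{\theta}{x}}dx$. The convex conjugate $\Phi$ of $A$ satisfies $\nabla\Phi(m(\theta))=\theta$ and $\nabla^2\Phi(m(\theta))=\Sigma(\theta)^{-1}$. Both functions are self-concordant~\cite{BE15}, and $\Phi$ is a barrier for $P$ with parameter $d$~\cite{Che21}. Below, (F1) and (F2) are the standard consequences~\cite[Sections 4.1 and 4.2]{Nes04}, and (F3)--(F5) are the other tools we cite.

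\begin{itemize}
\item[(F1)] Let $h=\theta'-\theta$, $v=m(\theta')-m(\theta)$, $\rho=\|h\|_{\Sigma(\theta)}$ and $u=\|v\|_{\Sigma(\theta)^{-1}}$. Then $\ip hv\ge\max\{\frac{\rho^2}{1+\rho},\frac{u^2}{1+u}\}$. If $\rho<1$, then also
\[
\Sigma(\theta')\preceq(1-\rho)^{-2}\Sigma(\theta)\qquad\text{and}\qquad\|v-\Sigma(\theta)h\|_{\Sigma(\theta)^{-1}}\le\frac{\rho^2}{1-\rho}.
\]
\item[(F2)] We have $\|\theta\|_{\Sigma(\theta)}\le\sqrt d$, and $P$ contains every $z$ with $\|z-m(\theta)\|_{\Sigma(\theta)^{-1}}<1$. Every $z\in P$ satisfies $\ip{\theta}{z-m(\theta)}\le d$. If this inner product is non-negative, then $\|z-m(\theta)\|_{\Sigma(\theta)^{-1}}\le d+2\sqrt d\le3d$.
\item[(F3)] Marginals of log-concave distributions are log-concave. A real log-concave variable with mean $0$ and variance $1$ has density at most $1$, has fourth moment $O(1)$, and is non-negative with probability at least $1/e$~\cite{LV07}.
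\item[(F4)] Given a membership oracle for $P$ and a ball of radius $r$ inside $P$, one can sample within total variation distance $\zeta$ of $\mu_\theta$ using $\poly(d,\ln(2+\frac1r),\ln(2+\|\theta\|),\frac1\zeta)$ oracle calls and arithmetic operations~\cite{LV06}.
\item[(F5)] The ellipsoid method minimizes a convex function whose values range over an interval of length $V$, on $\X$ or on an ellipsoid, up to error $\xi$ with $\poly(d,\ln(2+V/\xi))$ first-order evaluations and arithmetic operations~\cite{NY83}.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} proves the lower bound. The proofs of three technical lemmas are placed in Appendix~\ref{app:proofs}.

\section{Our Optimization Framework}\label{sec:alg}

Let $q=\lfloor n^{1/20}\rfloor$. We may assume
\begin{equation}\label{eq:q}
q\ge(d\Lambda)^{C_0}
\end{equation}
for a sufficiently large absolute constant $C_0$. Otherwise $n\le\poly(d,\Lambda)$, and (F5) solves the problem with $\poly(d,\Lambda)$ queries. Since $d\Lambda\ge2$, assumption~(\ref{eq:q}) also makes $q$ exceed any constant we need.

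The algorithm runs in phases. A phase receives a $\Delta$-anchor $y$ with $\varepsilon<\Delta\le2$ and produces a $(\Delta/q)$-anchor. Within the phase we set
\[
\tau=q^5\Delta\qquad\text{and}\qquad\delta=\Delta/q^3 .
\]
We first assume that samples from $\mu_\theta$ and from uniform distributions on convex bodies are exact. The proof of Theorem~\ref{thm:upper} removes this assumption.

\subsection{Uniform Sampling for the Search Region}

We draw $q^4$ indices independently and uniformly from $[n]$, and define
\[
P=\{x\in\X\mid r_i(x)\le\tau\text{ for every sampled }i\}.
\]
This set is convex, and a membership test costs $q^4$ queries. With $r=\min\{1,\tau/6\}$, it contains $\B((1-r)y,r)$, because this ball lies in $\X$ and within distance $3r$ of $y$.

\begin{lemma}\label{lem:region}
With probability at least $1-2/q$, (i) $x^*\in P$, and (ii) for every $x\in P$, fewer than $n/q^3$ indices satisfy $r_i(x)>2\tau$.
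\end{lemma}
\begin{proof}
By~(\ref{eq:anchor}) and Markov's inequality, a random index has $r_i(x^*)>\tau$ with probability at most $q^{-5}$. So (i) fails with probability at most $1/q$.

For (ii), take a $(\tau/4)$-net of $\X$ of size $e^{O(d\Lambda)}$. Call a net point $z$ \emph{heavy} if at least $n/q^3$ indices have $r_i(z)>3\tau/2$. The sample misses all these indices with probability at most $e^{-q}$. By~(\ref{eq:q}), with probability at least $1-1/q$ it hits them for every heavy $z$. Now suppose at least $n/q^3$ indices have $r_i(x)>2\tau$, where $x\in\X$. The nearest net point $z$ is heavy, so some sampled $i$ has $r_i(x)\ge r_i(z)-\tau/2>\tau$. Thus $x\notin P$.
\end{proof}

For the rest of the phase we fix $P$ and assume (i) and (ii). The objects $\mu_\theta$, $m(\theta)$, $\Sigma(\theta)$ and $\Phi$ refer to this $P$.

\subsection{The Hybrid Coreset for a Trust Region}

Our next goal is a cheap approximation of $F$ on the ellipsoid
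\[
D(\theta)=\{x\mid\|x-m(\theta)\|_{\Sigma(\theta)^{-1}}\le1/10\}\subseteq P .
\]
The intuition is that a residual which is large somewhere in $D(\theta)$ is large on a whole halfspace, and this halfspace has constant measure under $\mu_\theta$. \textbf{Our construction} is as follows.

\begin{quote}\em
Draw $b=\lceil8\ln n\rceil$ independent points from $\mu_\theta$, and query all the losses at each of them. Let $H$ be the set of indices whose residual exceeds $2\tau$ at one or more of these points. Then draw a multiset $U$ of $q^{17}$ independent uniform indices, and define
\[
\widehat F(x)=F(y)+\ip g{x-y}+\frac1n\sum_{i\in H}r_i(x)+\frac1{q^{17}}\sum_{i\in U,\ i\notin H}r_i(x).
\]
\end{quote}

\begin{lemma}\label{lem:coreset}
The function $\widehat F$ is convex and $5$-Lipschitz, and a first-order evaluation of it costs at most $2n/q^2$ queries. With probability at least $1-2/q$, we have $|\widehat F-F|\le\delta$ on $D(\theta)$.
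\end{lemma}
\begin{proof}
Convexity and the Lipschitz bound follow from the properties of the residuals. By Lemma~\ref{lem:region}(ii), $|H|\le bn/q^3\le n/q^2$. Also $q^{17}\le n/q^2$.

Suppose $r_i(z)>2\tau$ for some $z\in D(\theta)$. Separating $z$ from the convex set $\{r_i\le2\tau\}$, we get a vector $w$ with $\|w\|_{\Sigma(\theta)}=1$ such that $r_i(x)>2\tau$ whenever $\ip wx\ge\ip wz$. We have $\ip w{z-m(\theta)}\le1/10$. By (F3), this halfspace has $\mu_\theta$-measure at least $1/e-1/10>1/4$. So $i\notin H$ with probability at most $(3/4)^b\le n^{-2}$. Hence, with probability at least $1-1/n$, every $i\notin H$ satisfies $0\le r_i\le2\tau$ on all of $D(\theta)$.

Condition on such a set $H$. For a fixed $z\in D(\theta)$, the expectation of $\widehat F(z)$ over $U$ is $F(z)$. Hoeffding's inequality gives
\[
\Pr\big[|\widehat F(z)-F(z)|>\delta/2\big]\le2\exp\Big(-\frac{q^{17}\delta^2}{8\tau^2}\Big)=2e^{-q/8}.
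\]
Take a $(\delta/8)$-net of $D(\theta)$ of size $e^{O(d\Lambda)}$. By~(\ref{eq:q}), the error is at most $\delta/2$ on the whole net with probability at least $1-1/q$. The claim follows because $\widehat F-F$ is $4$-Lipschitz.
\end{proof}

\subsection{The Path-Following Implementation}\label{sec:path}

For $t>0$, let $x_t$ be the minimizer of $tF+\Phi$, and let $\theta_t=\nabla\Phi(x_t)$. This path is defined by the true objective $F$, so it does not depend on the coresets. We have $x_t=m(\theta_t)$ and $-\theta_t/t\in\partial F(x_t)$. In particular, $\|\theta_t\|\le t$ and
\[
0\le t\,(F(x_t)-F^*)\le\ip{\theta_t}{x^*-x_t}.
\]
Since $x^*\in P$, fact (F2) yields
\begin{equation}\label{eq:path}
F(x_t)-F^*\le d/t\qquad\text{and}\qquad\|x^*-x_t\|_{\Sigma(\theta_t)^{-1}}\le3d .
\end{equation}

Let $a=10^{-3}$. We start with $\theta=0$ and $t=a/2$, and repeat the following step while $t<q^2/\Delta$.
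\begin{enumerate}
\item Set $t\gets(1+a/\sqrt d)\,t$.
\item From samples of $\mu_\theta$, compute estimates $\widehat m$ and $\widehat\Sigma$ with
\begin{equation}\label{eq:est}
\|\widehat m-m(\theta)\|_{\Sigma(\theta)^{-1}}\le a^2,\qquad(1-a)\Sigma(\theta)\preceq\widehat\Sigma\preceq(1+a)\Sigma(\theta).
\end{equation}
Let $E=\{x\mid\|x-\widehat m\|_{\widehat\Sigma^{-1}}\le1/20\}$. Note that~(\ref{eq:est}) implies $E\subseteq D(\theta)$.
\item Build a fresh coreset function $\widehat F$ for $D(\theta)$.
\item Find $x^+\in E$ minimizing $t\widehat F(x)+\ip\theta x+\frac12\|x-\widehat m\|^2_{\widehat\Sigma^{-1}}$ over $E$, up to error $a^4/2$.
\item Replace $\theta$ by $\theta^+=\theta+\widehat\Sigma^{-1}(x^+-\widehat m)$.
\end{enumerate}
We say that the step \emph{succeeds} if~(\ref{eq:est}) holds and $|\widehat F-F|\le\delta$ on $D(\theta)$. Between steps we maintain the invariant
\begin{equation}\label{eq:inv}
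\|\theta-\theta_t\|_{\Sigma(\theta_t)}\le a .
\end{equation}
It holds at the start, since $\|\theta_t\|\le a/2$ and $\Sigma(\theta_t)\preceq4I$.

\begin{lemma}\label{lem:step}
If~(\ref{eq:inv}) holds before a successful step, then it holds after the step. Moreover, for the new value of $t$,
\[
\|x_t-\widehat m\|_{\widehat\Sigma^{-1}}\le5a,\qquad\Sigma(\theta_t)\preceq1.01\,\widehat\Sigma,\qquad F(x^+)\le F^*+2d/t .
\]
\end{lemma}

The last point $x^+$ has a small error, but it may lie next to a kink of $F$, where the linearization is poor. So we choose the next anchor at random. Using $t$, $E$, $\widehat F$ and $x^+$ from the last step, we draw $Y$ uniformly from
\[
S=\{x\in E\mid\widehat F(x)\le\widehat F(x^+)+2d/t\}.
\]

\begin{lemma}\label{lem:anchor}
Suppose all the steps succeed. With probability at least $1-d/\sqrt q$, the point $Y$ is a $(\Delta/q)$-anchor, whichever subgradients the oracle returns.
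\end{lemma}

The next lemma bounds the numerical parameters that enter (F4) and (F5).

\begin{lemma}\label{lem:size}
As long as the steps succeed, $\|\theta\|\le e^{O(d\Lambda)}$, and the objective in item 4 varies by at most $e^{O(d\Lambda)}$ on $E$. If all the steps succeed, $S$ contains an explicitly known ball of radius $e^{-O(d\Lambda)}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $n$, $d$, $k$ and $\varepsilon$, there is a randomized algorithm that finds an $\varepsilon$-solution (as in Definition~\ref{def:problem}) with probability at least $0.9$. It uses
\[
O\big(n\sqrt d\,\Lambda^2\big)+\poly(d,\Lambda)
\]
queries and $\poly(n,d,\Lambda)$ arithmetic operations.
\end{theorem}
\begin{proof}
We apply the reduction of Section~\ref{sec:pre} and assume~(\ref{eq:q}). We start from the origin with $\Delta=2$, run phases until $\Delta\le\varepsilon$, and return the last anchor. If nothing fails, the output is correct by Lemma~\ref{lem:anchor} and~(\ref{eq:anchor}).

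Since $\ln q=\Omega(\ln n)$, there are $O(\Lambda/\ln n)$ phases. Each has $O(\sqrt d\,\Lambda)$ steps. So the total number of steps is $J=O(\sqrt d\,\Lambda^2/\ln n)$.

\textbf{Success probability.} We take $\widehat m$ and $\widehat\Sigma$ to be the empirical moments of $O(d^2J)$ samples. In coordinates where $\mu_\theta$ is isotropic, (F3) bounds all the fourth moments. Chebyshev's inequality in the Euclidean and Frobenius norms then shows that~(\ref{eq:est}) fails with probability at most $1/(100J)$. By~(\ref{eq:q}), the failure probabilities in Lemmas~\ref{lem:region}, \ref{lem:coreset} and~\ref{lem:anchor} add up to at most $J(4/q+d/\sqrt q)\le0.01$.

The run needs $J'=\poly(d,\Lambda)$ samples from convex bodies. We generate them by (F4) with $\zeta=1/(100J')$. They can be coupled with exact samples so that all agree with probability at least $0.99$. The total failure probability is thus at most $0.03$.

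\textbf{Number of queries.} The anchors and the coreset constructions take $O(Jbn)=O(n\sqrt d\,\Lambda^2)$ queries. Every other query belongs to a membership test for $P$ or to an evaluation of some $\widehat F$; the latter also covers membership tests for $S$. By (F4), (F5) and Lemma~\ref{lem:size}, a run without failure has at most $(d\Lambda)^{C_1}$ such tests and evaluations. The constant $C_1$ does not depend on $C_0$, because $q$ enters this count only through $\ln q\le\Lambda$. Choosing $C_0\ge C_1$, they cost at most $q(q^4+2n/q^2)=O(n)$ queries in total. The same counts bound the number of arithmetic operations. We stop any run that exceeds these budgets.
\end{proof}

\section{Lower Bound for Top-$k$ Learning Problems}\label{sec:lower}

In this section, we show that the factor $\sqrt d$ is necessary. We return to Definition~\ref{def:problem} and allow queries anywhere in $\R^d$. The idea is to hide a chain of $T$ constraints among the losses, so that each link can be seen only after the previous one is found. A wall, shared by all the losses, covers the links when a query goes far in a blind direction. It still leaves room to go far in the hidden directions, and so dimension about $T^2$ suffices.

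\textbf{The construction.} Let $n\ge2$, and suppose
\begin{equation}\label{eq:T}
T=\Big\lfloor\min\Big\{(20k\varepsilon)^{-2/3},\ \sqrt{d/(17\ln(8nd))}\Big\}\Big\rfloor\ge1 .
\end{equation}
Set $c=1/\sqrt{8T}$ and $p=\lceil16T\ln(8nT^2)\rceil$, so that $Tp\le d$. We split the first $Tp$ coordinates of $x$ into blocks $x^1,\dots,x^T\in\R^p$. Draw $w_1,\dots,w_T$ independently and uniformly from $\{\pm1/\sqrt p\}^p$. Independently, draw $i_1$ uniformly from $[n]$, and each later $i_j$ uniformly from $[n]\setminus\{i_{j-1}\}$. Put $y_0(x)=1/c$, and for $1\le j\le T$ define
\begin{align*}
y_j(x)&=\ip{w_j}{x^j},\qquad L_j(x)=y_{j-1}(x)-y_j(x)-3c,\\
W_j(x)&=\max\big\{\ip u{x^j}\;\big|\;\|u\|\le1,\ \ip u{w_j}\le c\big\}-1 .
\end{align*}
The functions $L_j$ are the links, and the $W_j$ form the wall. Let
\begin{equation}\label{eq:hard}
\phi_i(x)=\max\Big\{0,\ \max_{j}W_j(x),\ \max_{j:\,i_j=i}L_j(x)\Big\},\qquad f_i(x)=\frac{\phi_i(3Tx)}{6T}.
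\end{equation}
Each $\phi_i$ is convex and $\sqrt2$-Lipschitz, so each $f_i$ is convex and $1$-Lipschitz. The oracle returns the subgradient of minimum norm. Its answer thus depends only on the function near the query point.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $1\le k\le n$, and let $T$ be as in~(\ref{eq:T}). For every randomized algorithm making at most $(n-1)T/16$ queries, there is an instance on which it finds an $\varepsilon$-solution with probability at most $1/2$.
\end{theorem}
\begin{proof}
By averaging, it suffices to consider a deterministic algorithm on the random instance~(\ref{eq:hard}). We work with the functions $\phi_i$ on $\B(0,3T)$. Call $x$ \emph{blind in block $j$} if $x^j=0$ or $|y_j(x)|<c\|x^j\|$. In this case $W_j(x)=\|x^j\|-1$, and the functions $\max\{0,W_j\}$ and $\max\{0,\|x^j\|-1\}$ agree in a neighborhood of $x$.

\textbf{(1) A point blind in block $T$ is not a solution.} The point with blocks $w_j/c$ and other coordinates zero has norm $\sqrt8\,T\le3T$. At this point $W_j=0$ and $L_j=-3c$ for all $j$, so the optimal value is $0$.

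Let $x$ be blind in block $T$, and suppose $\phi_i(x)\le c$ for all $i$. The wall gives $\|x^T\|\le1+c$, so $y_T(x)<2c$. The links give $y_T(x)\ge1/c-4cT=4cT$, a contradiction. Hence some $\phi_i(x)$ exceeds $c$. The losses are non-negative, so after rescaling we get
\[
F_k>\frac{c}{6Tk}>\frac1{17kT^{3/2}}>\varepsilon .
\]

\textbf{(2) A simulated oracle.} We keep a counter $s$, initially $0$. On a query $(i,x)$, we first increase $s$ by one if $s<T$ and $i=i_{s+1}$. Then we answer according to
\[
\phi_i^{(s)}(x)=\max\Big\{0,\ \max_{j\le s}W_j(x),\ \max_{j>s}(\|x^j\|-1),\ \max_{j\le s:\,i_j=i}L_j(x)\Big\}.
\]
We claim that this is the true answer whenever $x$ is blind in all the blocks $j>s$. The wall terms agree by the observation above, so only the omitted links need checking. If $s<T$, then after the update $i\ne i_{s+1}$, because consecutive indices differ. So $L_{s+1}$ does not occur in $\phi_i$. For $j\ge s+2$, let $M=\max\{\|x^{j-1}\|,\|x^j\|\}$. Both blocks are blind and $2c<1$, so
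\[
L_j(x)\le2c(M-1)-c<\max\{0,M-1\}\le\phi_i^{(s)}(x).
\]
Thus $\phi_i$ and $\phi_i^{(s)}$ agree near $x$, which proves the claim.

\textbf{(3) The queries are blind.} Run the algorithm with the simulated oracle. Fix a block $j$ and one of the at most $nT$ points that it queries or outputs. The event that $s<j$ at this point, and the point itself on this event, are determined by the indices and by $w_1,\dots,w_{j-1}$. They are therefore independent of $w_j$. By Hoeffding's inequality, the probability that $s<j$ and the point is not blind in block $j$ is at most
\[
2e^{-pc^2/2}=2e^{-p/(16T)}\le\frac1{4nT^2}.
\]
So with probability at least $3/4$, all these points are blind in every block beyond the current counter. On this event, the simulated run is the true run.

\textbf{(4) The counter grows slowly.} Stage $j$ consists of the queries that arrive while $s=j-1$. Call it \emph{short} if it is completed within $(n-1)/8$ queries. Condition on $w_1,\dots,w_T$ and $i_1,\dots,i_{j-1}$. Until $i_j$ is queried in stage $j$, the simulated run follows a fixed sequence of queries, while $i_j$ is uniform on $n-1$ values. So each stage is short with probability at most $1/8$. If the counter reaches $T$ within $(n-1)T/16$ queries, at least $T/2$ stages are short. By Markov's inequality, this has probability at most $1/4$.

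By (3) and (4), the output of the true run is blind in block $T$ with probability at least $1/2$. Part (1) completes the proof.
\end{proof}

\begin{corollary}
There is a constant $C$ such that, if $n\ge(d\Lambda)^C$ and $d\ge17\ln(8nd)$, the number of queries necessary and sufficient to find an $\varepsilon$-solution with probability $2/3$ is
\begin{itemize}
\item $\widetilde\Theta(n\sqrt d)$, for every $k$ and every $\varepsilon\le1/(20kd^{3/4})$;
\item $\widetilde\Theta\big(n\min\{\varepsilon^{-2/3},\sqrt d\}\big)$, for $k=1$ and every $\varepsilon\le1/20$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds, and Theorem~\ref{thm:upper} gives the upper bound $\widetilde O(n\sqrt d)$. It remains to treat $k=1$ and $\varepsilon\ge d^{-3/4}$. Here we use the algorithm of~\cite{ACJ21,CH22}, which succeeds with constant probability using $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ queries. We keep the best of a constant number of runs, and note that $\varepsilon^{-2}\le d^{3/2}\le n$.
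\end{proof}

\section{Conclusion}

We have shown that about $\sqrt d$ passes are necessary and sufficient for high-accuracy minimization of the average, the maximum, or the top-$k$ average of many non-smooth convex losses. Our bounds match up to logarithmic factors once $n$ exceeds a fixed polynomial in $d$ and $\log\frac1\varepsilon$. The degree of this polynomial is large, and we have not optimized it. It would be interesting to determine the complexity when $n$ is comparable to $d$, and to find out whether a deterministic algorithm can use substantially fewer than $d$ passes.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $s$ be the old value of the path parameter, so $t=(1+a/\sqrt d)s$. We first bound the movement of the path. Put
\[
u=\|x_t-x_s\|_{\Sigma(\theta_s)^{-1}},\qquad\rho=\|\theta_t-\theta_s\|_{\Sigma(\theta_s)}.
\]
Monotonicity of $\partial F$ gives $\ip{\theta_s/s-\theta_t/t}{x_t-x_s}\ge0$. Together with (F2), this implies
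\[
\ip{\theta_t-\theta_s}{x_t-x_s}\le\frac a{\sqrt d}\ip{\theta_s}{x_t-x_s}\le au .
\]
By (F1), $u^2/(1+u)\le au$, so $u\le a/(1-a)$. Using (F1) again, $\rho^2/(1+\rho)\le a^2/(1-a)$, so $\rho\le2a$.

Write $\Sigma=\Sigma(\theta)$ and $h=\theta_t-\theta$. The invariant~(\ref{eq:inv}) and (F1) give $\|h\|_\Sigma\le3a/(1-a)\le4a$. Consequently,
\begin{equation}\label{eq:cov}
\Sigma(\theta_t)\preceq(1-4a)^{-2}(1-a)^{-1}\widehat\Sigma\preceq1.01\,\widehat\Sigma .
\end{equation}

Next, let $\xi=\widehat\Sigma^{-1}(x_t-\widehat m)-h$. We can decompose
\[
\widehat\Sigma\xi=\big(x_t-m(\theta)-\Sigma h\big)+\big(m(\theta)-\widehat m\big)+(\Sigma-\widehat\Sigma)h .
\]
By (F1) and~(\ref{eq:est}), the three terms have $\Sigma^{-1}$-norms at most $17a^2$, $a^2$ and $4a^2$. Hence $\|\xi\|_{\widehat\Sigma}\le22a^2/\sqrt{1-a}\le23a^2$, and
\[
\|x_t-\widehat m\|_{\widehat\Sigma^{-1}}=\|h+\xi\|_{\widehat\Sigma}\le4a\sqrt{1+a}+23a^2\le5a .
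\]
In particular, $x_t\in E$.

Now consider $Q(x)=tF(x)+\ip\theta x+\frac12\|x-\widehat m\|^2_{\widehat\Sigma^{-1}}$. Since $t\le2q^2/\Delta$, we have $t\delta\le2/q\le a^4/4$. The choice of $x^+$ therefore gives
\begin{equation}\label{eq:Q}
Q(x^+)\le Q(x_t)+2t\delta+a^4/2\le Q(x_t)+a^4 .
\end{equation}
The vector $\xi$ is a subgradient of $Q$ at $x_t$, and $Q$ is $1$-strongly convex in the $\widehat\Sigma^{-1}$-norm. So $v=\|x^+-x_t\|_{\widehat\Sigma^{-1}}$ satisfies $v^2/2-23a^2v\le a^4$, which implies $v\le48a^2$. Since
\[
\theta^+-\theta_t=\xi+\widehat\Sigma^{-1}(x^+-x_t),
\]
inequality~(\ref{eq:cov}) yields $\|\theta^+-\theta_t\|_{\Sigma(\theta_t)}\le1.01\cdot71a^2\le a$. This restores the invariant.

Finally, by~(\ref{eq:Q}) and (F2),
\[
t\,(F(x^+)-F(x_t))\le\|\theta\|_{\widehat\Sigma}\,v+\tfrac12(5a)^2+a^4\le48a^2\sqrt{(1+a)d}+13a^2\le d .
\]
Combining this with~(\ref{eq:path}), we obtain $F(x^+)\le F^*+2d/t$. \qed

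\subsection{Proof of Lemma~\ref{lem:anchor}}

We have $|\widehat F-F|\le\delta$ on $E$, and $2\delta\le4/(qt)\le d/t$. Also $F^*\le F(x^+)\le F^*+2d/t$. Therefore
\begin{equation}\label{eq:sandwich}
\{x\in E\mid F(x)\le F^*+d/t\}\subseteq S\subseteq\{x\in\X\mid F(x)\le F^*+5d/t\}.
\end{equation}
Let $K=100d$ and $z=x_t+(x^*-x_t)/K$. By~(\ref{eq:path}) and Lemma~\ref{lem:step},
\[
\|z-\widehat m\|_{\widehat\Sigma^{-1}}\le5a+4d/K\le1/20 ,
\]
so $z\in E$. By convexity, $F(z)\le F(x_t)\le F^*+d/t$. Thus $z\in S$.

Set $\alpha=1/\sqrt q$. The set $z+(1-\alpha)(S-z)$ lies in $S$ and has a fraction $(1-\alpha)^d\ge1-d/\sqrt q$ of its volume. Suppose $Y$ lies in this set. Then $Y'=Y+\frac\alpha{1-\alpha}(Y-z)$ belongs to $S$. For any $g\in\partial F(Y)$, we get from~(\ref{eq:sandwich}), (\ref{eq:path}) and $F(Y)\ge F^*$ that
\[
\ip g{Y-z}\le\frac{1-\alpha}\alpha\big(F(Y')-F(Y)\big)\le\frac{5d}{\alpha t},\qquad\ip g{x_t-Y}\le F(x_t)-F(Y)\le\frac dt .
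\]
Since $x^*=Kz-(K-1)x_t$ and $t\ge q^2/\Delta$, it follows that
\[
\ip g{Y-x^*}=K\ip g{Y-z}+(K-1)\ip g{x_t-Y}\le\frac{600d^2}{\alpha t}\le\frac{600d^2}{\sqrt q}\cdot\frac\Delta q\le\frac\Delta q ,
\]
where the last inequality uses~(\ref{eq:q}). The average of the oracle's subgradients at $Y$ lies in $\partial F(Y)$, so $Y$ is a $(\Delta/q)$-anchor. \qed

\subsection{Proof of Lemma~\ref{lem:size}}

Throughout the phase, $\|\theta_t\|\le t\le e^{O(\Lambda)}$. Let $x^\circ$ maximize $\ip{\theta_t}x$ over $P$, and let $\beta=1/(1+4t)$. On the set $x^\circ+\beta(P-x^\circ)$, the density of $\mu_{\theta_t}$ is at least $1/e$ times its maximum. So this maximum is at most $e/(\beta^d\,\mathrm{vol}(P))$. It is $e^{O(d\Lambda)}$, because $P$ contains a ball of radius $\min\{1,\tau/6\}$.

Since $P\subseteq\B(0,2)$, the marginal of $\mu_{\theta_t}$ in any unit direction also has density at most some $M=e^{O(d\Lambda)}$. Its variance is then at least $1/(12M^2)$. Hence
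\[
\Sigma(\theta_t)\succeq e^{-O(d\Lambda)}I .
\]
The invariant~(\ref{eq:inv}) now gives $\|\theta\|\le e^{O(d\Lambda)}$. The ellipsoid $E$ has diameter at most $4$, so the objective in item 4 varies on it by at most $20t+4\|\theta\|+1=e^{O(d\Lambda)}$.

By Lemma~\ref{lem:step}, $E$ contains $\B(\widehat m,r)$ with $r=\sqrt{\lambda_{\min}(\widehat\Sigma)}/20\ge e^{-O(d\Lambda)}$. Let $\gamma=\min\{1,d/(10t)\}$. The ball $(1-\gamma)x^++\gamma\B(\widehat m,r)$ lies in $E$ and within distance $4\gamma$ of $x^+$. As $\widehat F$ is $5$-Lipschitz, this ball lies in $S$. Its radius is $\gamma r\ge e^{-O(d\Lambda)}$. \qed

\end{document}
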